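# REARRANGEMENTS THAT PRESERVE STRONG UNIVERSAL POINTWISE CONSISTENCY OF SEMI-RECURSIVE REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the usual shrinking and divergence conditions, Walk (2001) proved strong pointwise consistency for every integrable response for semi-recursive regression estimates with window-type kernels and decreasing bandwidths, or with nested partitions. We determine the orders in which the bandwidths or partitions may be used instead. An order preserves consistency for all such sequences if and only if its reversals, defined by a counting condition, have bounded length. Otherwise, for a suitable sequence and a noise-free integrable response, the estimate is almost surely unbounded at almost every point. The same failure occurs for the explicit bandwidths $n^{-(2+\sin n)/(4d)}$. We also disprove Walk's remark that the semi-recursive partitioning estimate needs no nestedness when the cells are intervals of the real line. For this class of partitions the sharp moment condition is $L\log\log L$. A first moment suffices if each interval meets a bounded number of cells of each earlier partition.

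*Key words and phrases:* Semi-recursive regression estimates, strong universal pointwise consistency, non-monotone bandwidths, non-nested partitions, rearrangements, counterexamples, moment conditions.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$ with $E|Y|<\infty$. Write $\mu$ for the law of $X$, $m(x)=E(Y\mid X=x)$ for the regression function, $\lambda$ for Lebesgue measure, $I$ for an indicator and $S$ for the closed Euclidean unit ball. A statement holds "a.s. mod $\mu$" if it holds almost surely for $\mu$-almost every $x$. An estimate $(m_n)$ is *strongly universally pointwise consistent* if

$$\text{a.s.}\quad m_n(x)\to m(x)\ \bmod\mu \tag{1.1}$$

whenever $E|Y|<\infty$. At the other extreme, we say that $(m_n)$ *blows up* if there is a distribution with bounded $X$, $Y=m(X)\ge0$ and $EY<\infty$ such that a.s. $\limsup_n m_n(x)=\infty$ mod $\mu$.

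We study the semi-recursive estimates

$$m_n(x)=\frac{\sum_{i=1}^nY_iK_i(x,X_i)}{\sum_{i=1}^nK_i(x,X_i)}\qquad(0/0:=0). \tag{1.2}$$

The *kernel estimate* of Devroye and Wagner (1980) has $K_n(x,z)=K((x-z)/h_n)$ with $h_n>0$. Throughout, $K$ is measurable and of window type, that is, $\alpha I_S\le K\le\beta I_S$ with $0<\alpha\le\beta<\infty$. We put $A_n(x)=x+h_nS$. The basic condition on the bandwidths is

$$h_n\to0,\qquad\sum h_n^d=\infty. \tag{1.3}$$

The *partitioning estimate* has $K_n(x,z)=I_{A_n(x)}(z)$, where $A_n(x)$ is the cell containing $x$ in a countable partition $\mathcal P_n$ of $\mathbb R^d$ into bounded Borel sets. Here the basic condition is

$$\operatorname{diam}A_n(z)\to0,\qquad\sum\lambda(A_n(z))=\infty\qquad(z\in\mathbb R^d). \tag{1.4}$$

For the kernel estimate, Krzyżak and Pawlak (1984) and Greblicki and Pawlak (1987) obtained (1.1) under a moment of order greater than one. The conditions of the latter paper allow non-monotone bandwidths. Györfi *et al.* (1998) studied the $L^2$ error of both estimates. Under a first moment, (1.1) was proved for certain modified estimates by Algoet and Györfi (1999) and for nearest neighbor estimates by Walk (2008).

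The closest work is Walk (2001). His Theorems 2.1a and 2.2 give strong universal pointwise consistency of (1.2) under (1.3) or (1.4), provided that the bandwidths decrease or that the partitions are nested, each refining its predecessor. His Remark 2.4 asserts that nestedness can be dropped for partitions of $\mathbb R$ into intervals.

Conditions (1.3) and (1.4) are invariant under rearrangement, so one may suspect that the order matters only for the proof. We show that it matters for the result, and we find the weakest hypothesis on the order alone that can replace monotonicity or nestedness (Theorem 2.1). It is the same for both estimates and in all dimensions. The question is analogous to that of the permutations which preserve convergence of all series (Agnew (1955)).

We then show that every sequence with (1.3) has a rearrangement for which the kernel estimate blows up, and that it also blows up for simple bandwidths of the form $n^{-\gamma_n}$ (Theorem 2.2). Finally, Walk's Remark 2.4 is false for the semi-recursive estimate, even with uniformly distributed $X$. We repair it in two ways and show that both are sharp (Theorem 2.3).

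The cause of failure is as follows. A rare large response disturbs $m_n(x)$ only if it arrives while the denominator at $x$ is still small in comparison. If fine windows are used first and coarser ones later, the same rare values can arrive in time for many different sets of points $x$ in succession.

Section 2 contains the statements and Section 3 the proofs.

## 2. Results

A *schedule* is a sequence $(j_n)$ of positive integers with $j_n\to\infty$. It prescribes that observation $n$ is processed with term $j_n$ of a decreasing bandwidth sequence or of a nested sequence of partitions. Every permutation of $\mathbb N$ is a schedule, and repetitions and omissions are allowed. Put

$$N(n,j)=\#\{i\le n:\ j_i\le j\}.$$

A *reversal of length* $J\ge2$ consists of positive integers $n_1<\dots<n_J$ (times) and $l_1>\dots>l_J$ (levels) such that the numbers $f_k=N(n_k,l_k)$ satisfy

$$f_k\ge2f_{k+1},\qquad f_{k+1}>J\,N(n_k,l_{k+1})\qquad(1\le k<J). \tag{2.1}$$

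Thus the coarse levels $j\le l_{k+1}$ receive most of their first $f_{k+1}$ uses after time $n_k$, and the counts at least halve at each step.

**THEOREM 2.1.** *Fix $d\ge1$ and a window-type kernel. For a schedule $(j_n)$ the following are equivalent.*

(i) *The lengths of its reversals are bounded.*

(ii) *The kernel estimate is strongly universally pointwise consistent whenever $h_n=b_{j_n}$ satisfies (1.3) and $(b_j)$ is positive and nonincreasing.*

(iii) *The partitioning estimate is strongly universally pointwise consistent whenever $\mathcal P_n=\mathcal Q_{j_n}$ satisfies (1.4) and $(\mathcal Q_j)$ is nested.*

*If (i) fails, then some estimate in (ii) and some estimate in (iii) blow up. In (iii) this can be achieved with boxes as cells and $X$ uniform on $[0,1)^d$.*

*Remark 2.1.* The schedule $j_n=n$ has no reversals, which gives Walk's two theorems. More generally:

a) Condition (i) holds if $(j_n)$ splits into finitely many nondecreasing subsequences.

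b) It holds if $\inf_nN(n,j_n)/n>0$. Hence in Walk's Theorem 2.1a it suffices to assume (1.3) and

$$\inf_n\frac1n\#\{i\le n:\ h_i\ge h_n\}>0. \tag{2.2}$$

c) Let $0=p_0<p_1<\cdots$ be integers. All permutations within the blocks $\{p_r+1,\dots,p_{r+1}\}$ satisfy (i) if and only if $\sup_{r\ge1}p_{r+1}/p_r<\infty$.

When (i) fails, Theorem 2.1 produces some bad bandwidth sequence with the given order. It does not decide the behavior of each such sequence. The next result concerns prescribed values.

**THEOREM 2.2.** *Consider the kernel estimate with a window-type kernel.*

a) *Every bandwidth sequence with (1.3) has a rearrangement for which the estimate blows up.*

b) *Let $h_n=n^{-\gamma_n}$, where $0<\gamma_*\le\gamma_n\le\gamma^*<1/d$. If $\{n:\gamma_n=\gamma_*\}$ has positive lower density, the estimate is strongly universally pointwise consistent. If the empirical distributions of $\gamma_1,\dots,\gamma_n$ converge weakly to a law with no atom at the smallest point of its support, the estimate blows up.*

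*Remark 2.2.* Draw the exponents independently from a law with compact support in $(0,1/d)$ and then keep them fixed. By b), for almost every draw the estimate is strongly universally pointwise consistent if and only if the smallest point of the support is an atom. By Weyl's equidistribution theorem, the estimate blows up for $h_n=n^{-(2+\sin n)/(4d)}$. It is strongly universally pointwise consistent for $h_n=n^{-(2+(-1)^n)/(4d)}$.

An *interval partition* is a partition of $\mathbb R$ into bounded intervals, only finitely many of which meet any bounded set. For a sequence of interval partitions, let $\rho_n$ be the supremum, over $i\le n$ and $A\in\mathcal P_n$, of the number of cells of $\mathcal P_i$ that meet $A$. Nestedness means $\rho_n=1$ for all $n$.

**THEOREM 2.3.** *Let $d=1$ and consider the partitioning estimate with interval partitions satisfying (1.4).*

a) *If $\sup_n\rho_n<\infty$, the estimate is strongly universally pointwise consistent.*

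b) *Without any condition on $\rho_n$, relation (1.1) holds if $E|Y|\ln\ln(e^e+|Y|)<\infty$.*

c) *Let $1\le M_n\to\infty$, and let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\liminf_{t\to\infty}\psi(t)/\ln\ln t=0$. There are interval partitions with (1.4) and $\rho_n\le M_n$ for which the estimate blows up, with $X$ uniform on $[0,1)$ and $EY\psi(Y)<\infty$.*

*Remark 2.3.* Part c) with $\psi=1$ contradicts Remark 2.4 of Walk (2001) as far as it concerns his Theorem 2.2. The proof of that remark replaces the martingale arguments by a covering argument for intervals. But nestedness is used a second time, to infer $A_i(x)=A_i(t)$ from $x\in A_n(t)$ and $i\le n$. The assertion about his recursive estimate (his Theorem 2.4) is unaffected. Part a) covers histograms with half-open bins of equal width $h_n\downarrow0$, $\sum h_n=\infty$, and arbitrary, changing origins, since then $\rho_n\le2$.

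## 3. Proofs

Put $R_n(x)=\sum_{i=1}^n\mu(A_i(x))$ and $R_0=0$. We use the following known facts, in which $g$ is any $\mu$-integrable function:

$$\frac{\int K_n(x,z)g(z)\mu(dz)}{\int K_n(x,z)\mu(dz)}\to g(x),\qquad \limsup_n\frac{\lambda(A_n(x))}{\mu(A_n(x))}<\infty\quad\bmod\mu. \tag{3.1}$$

For kernels with $h_n\to0$, see Lemma 1 of Greblicki *et al.* (1984) and the proof of Lemma 2.2 of Devroye (1981). For nested partitions and for interval partitions, with $\operatorname{diam}A_n(z)\to0$ for all $z$, see the proof of Theorem 2.2 and relations (3.26), (3.27) in Walk (2001). Those two relations do not depend on the step criticized above.

Since $j_n\to\infty$, a schedule preserves (3.1). Hence (3.1) holds in all our settings, and with (1.3) or (1.4) it gives $R_n(x)\to\infty$ mod $\mu$.

Lemma 3.1 is a form of Walk's truncation argument. The function $\Lambda$ in it plays the role of the counting function of Jamison *et al.* (1965). Lemmas 3.2 and 3.3 provide the counterexamples.

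**LEMMA 3.1.** *Assume (3.1) and $R_n(x)\to\infty$ mod $\mu$. Then*

$$\text{a.s.}\quad\frac{\sum_{i\le n}K_i(x,X_i)}{\sum_{i\le n}EK_i(x,X)}\to1\ \bmod\mu. \tag{3.2}$$

*For integrable $Y$, relation (1.1) holds if*

$$T(x):=\sum_nE\Big[\min\Big\{1,\frac{|Y|}{1+R_n(x)}\Big\}^2I_{A_n(x)}(X)\Big]<\infty\ \bmod\mu. \tag{3.3}$$

*Condition (3.3) holds for every integrable $Y$ if, for some $C<\infty$,*

$$\Lambda(t,y):=\sum_n\mu\{x\in A_n(t):R_n(x)\le y\}\le Cy\qquad(t\in\mathbb R^d,\ y>0). \tag{3.4}$$

PROOF. For $y>0$ and $R\ge0$,

$$\min\Big\{1,\frac y{1+R}\Big\}^2\le\int_y^\infty\frac{2y^2}{v^3}I_{[R\le v]}\,dv .$$

The relation $t\in A_n(x)$ is symmetric in $t$ and $x$. Therefore (3.4) and Fubini's theorem give $\int T\,d\mu\le2CE|Y|$, which proves the last assertion. Since $\sum_{n:R_n(x)\le v}\mu(A_n(x))\le v$, the same inequality gives

$$\sum_n\mu(A_n(x))\min\Big\{1,\frac y{1+R_n(x)}\Big\}^2\le2y. \tag{3.5}$$

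Now assume (3.3). By treating $Y^+$ and $Y^-$ separately we may suppose $Y\ge0$. Fix $x$ outside the exceptional null sets, and put $V_n=K_n(x,X_n)$ and $Z_n=Y_nI_{[Y_n\le1+R_n(x)]}$. Then

$$\sum P[Y_nV_n\ne Z_nV_n]\le T(x),\qquad\sum\frac{\operatorname{Var}(Z_nV_n)}{(1+R_n(x))^2}\le\beta^2T(x).$$

By the Borel–Cantelli lemma and Kolmogorov's criterion, $\sum_{i\le n}(Y_iV_i-EZ_iV_i)=o(R_n(x))$ a.s.

Apply (3.1) to $m$ and to $E(YI_{[Y\le c]}\mid X=\cdot)$, $c\in\mathbb N$, and let $c\to\infty$. This shows $EZ_nV_n/EV_n\to m(x)$. As $\sum_{i\le n}EV_i\ge\alpha R_n(x)\to\infty$, we obtain

$$\text{a.s.}\quad\sum_{i\le n}Y_iV_i\Big/\sum_{i\le n}EV_i\to m(x).$$

For $Y=1$, condition (3.3) always holds by (3.5). This yields (3.2), and division yields (1.1). □

All counterexamples use the same structure on $[0,1)$. *Stage* $s=1,2,\dots$ consists of an integer $J_s\ge2$ and integer powers of two

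$$\delta_{s,0}<\delta_{s,1}<\dots<\delta_{s,J_s}\le\delta_{s-1,0},\qquad\delta_{0,0}:=1.$$

The *type* $\kappa_s(w)$ of $w\in[0,1)$ is the largest $k\in\{1,\dots,J_s\}$ such that $w$ lies in the right half of its half-open dyadic interval of length $\delta_{s,k}$. If there is no such $k$, the type is $0$. Different stages read different binary digits, so the $\kappa_s$ are independent under $\lambda$. Moreover,

$$\lambda\{\kappa_s=0\}=2^{-J_s},\qquad\lambda\{\kappa_s=k\}=2^{k-1-J_s}\quad(1\le k\le J_s).$$

For $0\le k\le J_s$, let $\mathcal D_{s,k}$ be the partition that divides $\{\kappa_s\le k\}$ into dyadic intervals of length $\delta_{s,k}$, and its complement into dyadic intervals of length $\delta_{s,0}$. Put $\mathcal D_{0,0}=\{[0,1)\}$. Then $\mathcal D_{s,k-1}$ refines $\mathcal D_{s,k}$, and $\mathcal D_{s,J_s}$ refines $\mathcal D_{s-1,0}$.

Let $U$ be a Borel function on $\mathbb R^d$ that is uniformly distributed on $[0,1)$ under $\mu$. The type of $x$ means the type of $U(x)$. We write $D_{s,k}(x)$ for the preimage under $U$ of the cell of $\mathcal D_{s,k}$ containing $U(x)$. If $x$ has type $k$ at stage $s$, then

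$$\mu(D_{s,q}(x))=\delta_{s,0}\quad(q<k),\qquad\mu(D_{s,q}(x))=\delta_{s,q}\quad(q\ge k). \tag{3.6}$$

Inclusions and equalities involving the sets $D_{s,k}(x)$ are understood up to $\mu$-null sets.

**LEMMA 3.2.** *Let $\mu$, $U$ and the stages be as above, and assume (3.2). Let $y_s\ge1$, and let $\mathcal I_{s,k}\subset\mathbb N$, $1\le k\le J_s$, be finite sets, those of different stages being disjoint. Suppose that for $k\ge1$ and $\mu$-almost every $x$ of type $k$ at stage $s$,*

$$A_i(x)\supset D_{s,k}(x)\ \ (i\in\mathcal I_{s,k}),\qquad\delta_{s,k}\,\#\mathcal I_{s,k}\ge\frac{y_s}4,\qquad R_{\max\mathcal I_{s,k}}(x)\le6y_s. \tag{3.7}$$

*Let $\psi\ge1$ be nondecreasing, let $1\le c_s\to\infty$, and suppose that*

$$\sum J_s2^{-J_s}=\infty,\qquad\sum c_s2^{-J_s}\psi(c_sy_s)<\infty. \tag{3.8}$$

*Then there is $Y=m(X)\ge0$ with $EY\psi(Y)<\infty$ and a.s. $\limsup_nm_n(x)=\infty$ mod $\mu$.*

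PROOF. From each cell of $\mathcal D_{s,0}$ of type $0$ take the initial segment of relative length $1/y_s$. Let $W_s$ be the preimage under $U$ of the union of these segments. Then $\mu(W_s)=2^{-J_s}/y_s$ is summable, so almost every point lies in only finitely many $W_s$. Define $m=\max_sc_sy_sI_{W_s}$ off the exceptional set, and $m=0$ on it. For $Y=m(X)$, the second series in (3.8) bounds $EY\psi(Y)$.

The functions $\zeta_s=2^{-\kappa_s}I_{[\kappa_s\ge1]}$ are independent, take values in $[0,1]$, and have means $J_s2^{-J_s-1}$. Hence $\sum_s\zeta_s(U(x))=\infty$ mod $\mu$. Fix such an $x$ for which (3.2) and (3.7) also hold.

Suppose that $x$ has type $k\ge1$ at stage $s$. Let $F_s$ be the event that $X_i\in W_s\cap D_{s,k}(x)$ for some $i\in\mathcal I_{s,k}$. This set has measure $2^{-k}\delta_{s,k}/y_s$, so

$$P(F_s)\ge1-\exp(-2^{-k-2})\ge\zeta_s(U(x))/8.$$

These events are independent, and therefore infinitely many occur a.s.

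On $F_s$ take $n=\max\mathcal I_{s,k}$, which tends to infinity with $s$. The numerator of (1.2) is a.s. at least $\alpha c_sy_s$. For large $s$, by (3.2), the denominator is at most $2\beta R_n(x)\le12\beta y_s$. Thus $m_n(x)\ge\alpha c_s/(12\beta)$ for infinitely many $s$. □

**LEMMA 3.3.** *Suppose that $\delta_{s,J_s}=\delta_{s-1,0}$ for all $s$. Let $u_{0,0}=1$ and $u_{s,k}>0$ for $0\le k\le J_s$, and put*

$$v_{s,k}=\frac{\delta_{s,0}}{3\delta_{s,J_s}}\,u_{s,k}\quad(1\le k\le J_s),\qquad v_{s,J_s+1}=u_{s-1,0}.$$

*Assume $u_{s,k}\le v_{s,k+1}$ for $0\le k\le J_s$. Then there are a compactly supported $\mu$ and a function $U$ as above such that, for $\mu$-almost every $x$ and all $s,k$,*

$$x+hS\supset D_{s,k}(x)\ \text{ if }h\ge u_{s,k},\qquad x+hS\subset D_{s,k}(x)\ \text{ if }h\le v_{s,k+1}. \tag{3.9}$$

PROOF. We assign to each cell of $\mathcal D_{s,k}$ a closed interval of length $u_{s,k}$, starting with the single cell of $\mathcal D_{1,J_1}$.

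For $k\ge1$, a cell of $\mathcal D_{s,k}$ splits into at most $\delta_{s,J_s}/\delta_{s,0}$ cells of $\mathcal D_{s,k-1}$. Assign to them, from left to right, subintervals of length $u_{s,k-1}$ whose left endpoints are $3v_{s,k}$ apart. They fit into the parent interval, and the gaps are at least $2v_{s,k}$. On passing from $\mathcal D_{s,0}$ to the identical partition $\mathcal D_{s+1,J_{s+1}}$, shorten each interval to length $u_{s+1,J_{s+1}}$.

The intervals assigned to the cells containing $w$ shrink to a point $\Theta(w)$, and $\Theta$ is strictly increasing. Two points in the same cell of $\mathcal D_{s,k}$ have images at distance at most $u_{s,k}$. Points in different cells have images at distance greater than $v_{s,k+1}$, because the numbers $v$ do not increase along the construction.

Let $\mu$ be the image of Lebesgue measure on $[0,1)$ under $w\mapsto(\Theta(w),0,\dots,0)$. Let $U(x)$ be the distribution function of its first marginal, evaluated at the first coordinate of $x$. Then $U(\Theta(w),0,\dots,0)=w$, and (3.9) follows. □

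PROOF OF THEOREM 2.1. There are four steps. The first two derive (ii) and (iii) from (i), and the last two give the counterexamples.

*First step.* Choose $J\ge2$ such that there is no reversal of length $J$. By Lemma 3.1 it suffices to prove (3.4). Fix $t$ and $y$.

For partitions, let $B_j$ be the cell of $\mathcal Q_j$ containing $t$. For kernels, following Stone (1977), cover $\mathbb R^d$ by finitely many closed cones with vertex $0$, in each of which all angles are at most $\pi/3$. Two points of such a cone $\Gamma$ satisfy $\|x-z\|\le\max\{\|x\|,\|z\|\}$. We treat each cone separately and put $B_j=t+(\Gamma\cap b_jS)$. In both cases $B_1\supset B_2\supset\cdots$, and $x\in B_{j_n}$ implies $B_{j_n}\subset A_n(x)$. It is enough to prove, for every $n^*$, that

$$\Lambda^*:=\sum_{n\le n^*}\mu\{x\in B_{j_n}:R_n(x)\le y\}\le J(J+2)y. \tag{3.10}$$

With $j^*=\max_{n\le n^*}j_n$ and $\max\emptyset=0$, define

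$$l(x)=\max\{j\le j^*:x\in B_j\},\qquad\tau(x)=\max\{n\le n^*:R_n(x)\le y\},$$

and $f(x)=N(\tau(x),l(x))$. These functions take finitely many values, and $\Lambda^*=\int f\,d\mu$. For every $x$,

$$\int N\big(\tau(x),\min\{l(x),l(z)\}\big)\mu(dz)=\sum_{i\le\tau(x),\ j_i\le l(x)}\mu(B_{j_i})\le R_{\tau(x)}(x)\le y. \tag{3.11}$$

In particular,

$$f(x)\,\mu\{z:l(z)\ge l(x)\}\le y. \tag{3.12}$$

*Second step.* Suppose that (3.10) fails. We construct a reversal of length $J$. Start with $\Omega_1=\{f>0\}$. Given $\Omega_k\ne\emptyset$, choose $x_k\in\Omega_k$ maximizing $f$, and put $n_k=\tau(x_k)$, $l_k=l(x_k)$, $f_k=f(x_k)$. Let $\Omega_{k+1}$ consist of the $z\in\Omega_k$ with

$$2f(z)\le f_k\qquad\text{and}\qquad f(z)>J\,N(n_k,\min\{l_k,l(z)\}). \tag{3.13}$$

Let $F$ be the subset of $\Omega_k$ on which the first inequality fails. There $f_k/2<f\le f_k$. Applying (3.12) at a point of $F$ with minimal $l$ gives $\mu(F)\le2y/f_k$, so $\int_Ff\,d\mu\le2y$. By (3.11) at $x_k$, the integral of $f$ over the set on which the second inequality fails is at most $Jy$. Therefore

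$$\int_{\Omega_{k+1}}f\,d\mu\ge\int_{\Omega_k}f\,d\mu-(J+2)y,$$

and $x_1,\dots,x_J$ can all be chosen.

Now take $z=x_{k+1}$ in (3.13). If $l_{k+1}\ge l_k$, the second inequality would give $f_{k+1}>Jf_k$, contrary to the first. Hence $l_{k+1}<l_k$, and (3.13) becomes (2.1). Its second inequality also forces $n_{k+1}>n_k$. We have found a reversal of length $J$, a contradiction. This proves (ii) and (iii).

*Third step.* Suppose that (i) fails. The first $J$ pairs of a reversal of length $J'>J$ form a reversal of length $J$ with $f_J\ge2^{J'-J}$. So for each $J$ there are reversals of length $J$ with $f_J$ arbitrarily large.

Let $(J_s)$ be nondecreasing and take each value $J\ge2$ exactly $\lceil2^J/J^2\rceil$ times. Then (3.8) holds with $\psi=1$ and $c_s=\sqrt{J_s}$. We construct the stages and the numbers $u_{s,k}$ inductively, and we give each level $j$ a label $(s,k)$.

Suppose that the stages before $s$ are complete and that the levels $j\le L$ are labeled, with $L=0$ for $s=1$. Write $J=J_s$ and $\eta=\delta_{s-1,0}$. Choose $L'>L$ with

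$$\#\{n:L<j_n\le L'\}\ge\max\{\eta^{-1},u_{s-1,0}^{-d}\}, \tag{3.14}$$

and give the levels in $(L,L']$ the label $(s-1,0)$. The number $G=\#\{n:j_n\le L'\}$ is finite and positive. Choose a reversal of length $J$ with $f_J\ge2G/\eta$. Necessarily $l_J>L'$.

Let $\langle a\rangle$ denote the largest integer power of two not exceeding $a$, and set

$$y_s=\eta f_J,\qquad\delta_{s,k}=\langle y_s/f_k\rangle\ \ (1\le k\le J),\qquad\delta_{s,0}=\langle y_s/(2n_J)\rangle. \tag{3.15}$$

Since $f_k\ge2f_{k+1}$ and $f_1\le n_J$, this defines a stage with $\delta_{s,J}=\eta$. Also $y_s\ge2G$. In the notation of Lemma 3.3, define $u_{s,k}=v_{s,k+1}$ successively for $k=J,\dots,0$.

Put $l_{J+1}=L'$ and $l_0=\max\{l_1,j_1,\dots,j_{n_J}\}$. For $0\le k\le J$, give the levels in $(l_{k+1},l_k]$ the label $(s,k)$. Finally, put

$$\mathcal I_{s,k}=\{i\le n_k:\ L'<j_i\le l_k\}\qquad(1\le k\le J),$$

and continue with $L=l_0$. Index sets of different stages are disjoint, because they involve disjoint ranges of levels.

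*Fourth step.* For the kernel estimate, put $b_j=u_{s,k}$ if $j$ has label $(s,k)$, and take $\mu$ and $U$ from Lemma 3.3. Then $b_j\downarrow0$, and (3.14) gives $\sum b_{j_n}^d=\infty$.

For the partitioning estimate, let $\mu$ be uniform on $[0,1)^d$, and let $U$ interlace the binary digits of the $d$ coordinates cyclically. The preimage of a dyadic interval is a box of the same measure, whose diameter tends to zero with that measure. If $j$ has label $(s,k)$, let $\mathcal Q_j$ be the $\mathbb Z^d$-periodic extension of the preimage of $\mathcal D_{s,k}$. These partitions are nested, and (1.4) holds by (3.14).

In both cases, for $\mu$-almost every $x$, we have $A_i(x)=D_{s,q}(x)$ when $j_i$ has label $(s,q)$. This gives the first condition in (3.7). The second follows from $\#\mathcal I_{s,k}\ge f_k-G\ge f_k/2$ and $\delta_{s,k}f_k>y_s/2$.

For the third, let $x$ have type $k\ge1$ at stage $s$. For $q>k$, (2.1) gives $N(n_k,l_q)\le N(n_{q-1},l_q)<f_q/J$. Hence, by (3.6),

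$$R_{n_k}(x)\le G+n_k\delta_{s,0}+\sum_{q=k}^JN(n_k,l_q)\delta_{s,q}\le\frac{y_s}2+\frac{y_s}2+y_s+\frac{J-k}Jy_s\le3y_s.$$

By Lemma 3.2, both estimates blow up. □

PROOF OF REMARK 2.1. a) In a reversal of length $J$ put $n_0=l_{J+1}=0$. The number of $i\in(n_{k-1},n_k]$ with $j_i\in(l_{k+1},l_k]$ is at least

$$f_k-N(n_{k-1},l_k)-N(n_k,l_{k+1})\ge f_k\Big(1-\frac3{2J}\Big)>0.$$

So $(j_n)$ has a strictly decreasing subsequence of length $J$. It cannot split into fewer than $J$ nondecreasing subsequences.

b) Let $N(n,j_n)\ge cn$ for all $n$, with $c>0$. In a reversal there is $i\in(n_{J-1},n_J]$ with $j_i\le l_J$. Then

$$f_J\ge N(i,j_i)\ge cn_1\ge cf_1\ge c2^{J-1}f_J,$$

which bounds $J$. For (2.2), let $b_1>b_2>\cdots$ be the distinct values of $(h_n)$, and define $j_n$ by $h_n=b_{j_n}$.

c) If the ratios are bounded, b) applies. Otherwise reverse every block. Given $J$, choose $r\ge1$ with $p_{r+1}\ge(1+3^JJ)p_r$. Put $n_0=p_r$, $n_k=n_{k-1}+3^{J-k}Jp_r$ and $l_k=j_{n_{k-1}+1}$. Then $f_k=(1+3^{J-k}J)p_r$ and $N(n_k,l_{k+1})=p_r$, so (2.1) holds. □

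PROOF OF THEOREM 2.2. We use Lemmas 3.2 and 3.3, with $J_s$, $c_s$ and $\psi=1$ as in the third step above. At stage $s$ write $J=J_s$ and $\eta=\delta_{s-1,0}$.

a) We build the rearranged sequence stage by stage. First append all unused terms that exceed $u_{s-1,0}$. There are finitely many. Let $G$ be the number of terms placed so far, and put $y_s=G+1$ and $\delta_{s,k}=2^{k-J}\eta$.

Successively for $k=J,\dots,1$, select a group of $y_s/\delta_{s,k}$ unused terms not exceeding $v_{s,k+1}$, and let $u_{s,k}$ be the smallest of them. Put $u_{s,0}=v_{s,1}$. Append the groups in the order $k=1,\dots,J$, and let $\mathcal I_{s,k}$ be the positions of group $k$. Since $u_{s,0}\to0$, every term is eventually placed.

By (3.9), $A_i(x)=D_{s,k}(x)$ for $i\in\mathcal I_{s,k}$. For $x$ of type $k\ge1$,

$$R_{\max\mathcal I_{s,k}}(x)\le G+\sum_{1\le q<k}2^{-q}y_s+y_s\le3y_s.$$

Thus (3.7) holds.

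b) Condition (1.3) is clear. If $i\le n$ and $\gamma_i=\gamma_*$, then $h_i\ge h_n$. So the first assertion follows from (2.2).

For the second, let $H$ be the limiting distribution function. For fixed $a,\theta>0$ and a continuity point $g$ of $H$,

$$\frac1n\#\{i\le an:\ h_i\ge\theta n^{-g}\}\to aH(g). \tag{3.16}$$

Indeed, for $i\ge2$ the inequality means $\gamma_i\le(g\ln n-\ln\theta)/\ln i$. For each $\varepsilon>0$, this bound tends to $g$ uniformly in $\varepsilon n\le i\le an$.

At stage $s$, choose $G\ge1$ such that all earlier index sets lie in $[1,G]$ and $h_i\le u_{s-1,0}$ for $i>G$. There is no atom at the smallest point of the support, so we can choose continuity points $g_1>\dots>g_J>0$ with $H(g_k)\ge4H(g_{k+1})>0$.

For a large integer $n$ put $n_k=2^kn$ and $f_k=n_kH(g_k)$. Then $f_k\ge2f_{k+1}$ and $f_1\le n_J$, so (3.15) defines $y_s$ and a stage. The lengths $\delta_{s,k}$ do not depend on $n$. Put

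$$u_{s,k}=n^{-g_k},\qquad\mathcal I_{s,k}=\{G<i\le n_k:\ h_i\ge u_{s,k}\}\qquad(1\le k\le J),$$

and $u_{s,0}=v_{s,1}$. For large $n$ we have $y_s\ge G$ and $u_{s,k}\le v_{s,k+1}$ for all $k$. By (3.16) we can also require

$$\#\mathcal I_{s,k}\ge f_k/2,\qquad\#\{i\le n_k:h_i>v_{s,q}\}\le2n_kH(g_q)=2^{1+k-q}f_q\qquad(1\le k\le q\le J).$$

Fix such an $n$. The first two conditions of (3.7) follow.

Let $x$ have type $k\ge1$, and let $i>G$. If $h_i\le v_{s,k}$, then $\mu(A_i(x))\le\delta_{s,0}$ by (3.9) and (3.6). Otherwise $v_{s,q}<h_i\le v_{s,q+1}$ for some $q\in\{k,\dots,J\}$, and $\mu(A_i(x))\le\delta_{s,q}$. Hence

$$R_{n_k}(x)\le G+n_k\delta_{s,0}+\sum_{q=k}^J2^{1+k-q}f_q\delta_{s,q}\le6y_s,$$

which is the third condition. □

PROOF OF THEOREM 2.3. a) Let $M=\sup_n\rho_n$. We prove (3.4) with $C=2(M+2)$. Fix $t$, $y$ and $n^*$, and put

$$B_n=A_n(t)\cap[t,\infty),\qquad F_n=\{x\in B_n:R_n(x)\le y\}.$$

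By symmetry it suffices to show $\sum_{n\le n^*}\mu(F_n)\le(M+2)y$. This is clear if $\sum_{n\le n^*}\mu(B_n)\le2y$. Otherwise let $p$ be the first index with $\sum_{i\le p}\mu(B_i)>2y$. The indices $n<p$ contribute at most $2y$. Put $F=\bigcup_{p\le n\le n^*}F_n$.

Let $x\in F$, so that $R_p(x)\le y$. For each $i$, either $x\in B_i$ and $B_i\subset A_i(x)$, or $B_i\subset[t,x]$. Summing over $i\le p$ gives $2y<y+p\,\mu([t,x])$, that is, $\mu([t,x])>y/p$. Each $n$ with $x\in F_n$ satisfies $\mu(A_n(x))\ge\mu([t,x])$ and $R_n(x)\le y$. Hence $x$ belongs to at most $p$ of the sets $F_n$.

The intervals $B_n$ are totally ordered by inclusion, so $F$ lies in a single $B_n$ with $n\ge p$. It therefore meets at most $M$ cells of $\mathcal P_i$ for each $i\le p$. By the Cauchy–Schwarz inequality,

$$y\mu(F)\ge\int_FR_p\,d\mu\ge\sum_{i\le p}\sum_{A\in\mathcal P_i}\mu(A\cap F)^2\ge\frac pM\mu(F)^2.$$

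Thus $\sum_{p\le n\le n^*}\mu(F_n)\le p\mu(F)\le My$, as required.

b) For a finite measure $\nu$ on $\mathbb R$ put $\nu^*(x)=\sup_n\nu(A_n(x))/\mu(A_n(x))$. The maximal inequality for intervals (Walk (2001), (3.28)) states that $\mu\{\nu^*>a\}\le2\nu(\mathbb R)/a$ for $a>0$. We add such bounds in the manner of Stein and Weiss (1969).

Let $C_0=[|Y|\le1]$ and $C_k=[2^{k-1}<|Y|\le2^k]$ for $k\ge1$. Put $\nu_k(B)=2^kP([X\in B]\cap C_k)$. By (3.5), $T\le2\sum_k\nu_k^*$ mod $\mu$. Integrating the maximal inequality over $(k+1)^{-2}\le a\le1$ gives

$$\int\min\{1,\nu_k^*\}\,d\mu\le(k+1)^{-2}+4\nu_k(\mathbb R)\ln(k+1).$$

The right side is summable by the moment condition. Each $\nu_k^*$ is finite mod $\mu$, so $\sum_k\nu_k^*<\infty$ mod $\mu$. Lemma 3.1 gives (1.1).

c) Since $\psi$ is nondecreasing, the hypothesis implies $\liminf\psi(\exp e^J)/J=0$ along the integers $J$. Choose integers $5\le J^{(1)}<J^{(2)}<\cdots$ such that $\psi(\exp e^J)\le2^{-r}J$ for $J=J^{(r)}$. The $r$-th group of stages consists of $\lceil2^J/J\rceil$ consecutive stages with $J_s=J=J^{(r)}$ and $c_s=r$. Put $y_1=1$ and $y_{s+1}=(J_s+2)y_s$.

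In the $r$-th group we have $s\le2^{J+1}$ and $r\le J$, so

$$c_sy_s\le(J+2)^{2^{J+1}}\le\exp e^J.$$

This group contributes at least $1$ to the first series in (3.8) and at most $2r2^{-r}$ to the second. Hence (3.8) holds.

Let $\mu$ be uniform on $[0,1)$ and $U(x)=x$. Put $\delta_{s,k}=2^k\delta_{s,0}$, where the power of two $\delta_{s,0}$ is so small that $\delta_{s,J_s}\le\delta_{s-1,0}$ and $M_n\ge2^{J_s}$ for all $n\ge1/\delta_{s,0}$. The sequence $(\mathcal P_n)$ runs through the stages in turn. In stage $s$ it uses the periodic extensions of

$$\mathcal D_{s,0},\ \mathcal D_{s,1},\ \dots,\ \mathcal D_{s,J_s}$$

in this order, repeating $\mathcal D_{s,k}$ exactly $y_s/\delta_{s,k}$ times. Let $\mathcal I_{s,k}$ be the corresponding set of indices.

The cell lengths tend to zero, and for every $z$ the indices in $\mathcal I_{s,0}$ contribute $y_s$ to $\sum\lambda(A_n(z))$. So (1.4) holds.

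Each partition of stage $s$ refines all partitions of earlier stages. Hence $\rho_n=1$ for $n\in\mathcal I_{s,0}$. The remaining indices of the stage exceed $1/\delta_{s,0}$, and for them $\rho_n\le2^{J_s}\le M_n$.

Stage $s$ adds at most $(J_s+1)y_s$ to $R_n(x)$. By induction, the stages before $s$ add at most $y_s$ in total. For $x$ of type $k\ge1$, (3.6) therefore gives

$$R_{\max\mathcal I_{s,k}}(x)\le y_s+\sum_{0\le q<k}2^{-q}y_s+y_s\le4y_s.$$

The other two conditions in (3.7) hold by construction, and Lemma 3.2 completes the proof. □
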